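# The sharp price of stepping up in competition-based control of the false discovery proportion

Claude

*Autonomous unpublished manuscript*

## Abstract

The FDP-SD procedure of Luo et al. controls the false discovery proportion (FDP) in the target-decoy / knockoff setup. However, it stops at the first violation of its bounds, regardless of the evidence further down the list. We determine how much evidence an FDP-controlling procedure needs before it can guarantee as many discoveries as there are target wins in the top $k$ scores.

Fix an FDP threshold $\alpha$ and a confidence level $1-\gamma>1/2$, and let $U_k$ be the standardized shortfall of decoy wins in the top $k$ scores. With a single decoy, the guarantee can be given at all large $k$ with $U_k\ge\sqrt{2\log\log k}+c$ if $c$ exceeds $z_\gamma\sqrt{(1-\alpha)/(1+\alpha)}$. No procedure can give it if $c$ is below that value. The limit is approached by a stepup rule whose bounds are randomly *relaxed*. Certifying the same lists with a simultaneous FDP bound requires a threshold that is asymptotically larger by a factor of at least $\sqrt{2/(1+\alpha)}$. These results extend to multiple decoys. We also show that no uniform improvement of the randomized single-decoy FDP-SD can give such a guarantee. The error control is finite-sample, while the optimality is asymptotic in $k$.

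## 1 Introduction

In the analysis of mass spectrometry data, each spectrum's best match to a target peptide competes with its best match to a decoy peptide. The decoy wins are then used to estimate the number of incorrect target wins [6]. The knockoff filter of Barber and Candès applies the same idea to feature selection [2]. Both methods control the expectation of the FDP. A stronger kind of assurance about the list at hand is that $P(\mathrm{FDP}>\alpha)\le\gamma$, and two main approaches provide it.

The first is FDP-SD, introduced by Luo et al. [13] following Guo and Romano [9]. It moves down the sorted scores and stops when the number of decoy wins first exceeds a binomial bound. It pays nothing for examining many cutoffs, but a few early decoy wins can end it. For example, with $\alpha=\gamma=0.05$ it reports nothing if the top two scores are decoy wins, even if a million target wins follow. Luo et al. showed that their procedure can be improved by one discovery in one specific scenario, and asked whether it can be improved systematically.

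The second approach bounds the FDP at all cutoffs simultaneously and steps up to the last cutoff at which the bound is at most $\alpha$. Katsevich and Ramdas gave such a band [11]. Alternatives that are often tighter were developed by Ebadi et al. [5], Li et al. [12] and Meah et al. [14]. These methods recover from a bad start, but they pay for simultaneity.

Here we find the smallest possible price of that recovery. We measure the evidence at cutoff $k$ by a standardized statistic $U_k$, and ask how large $U_k$ must be for a valid procedure to guarantee at least as many discoveries as there are target wins in the top $k$ scores. Let $\ell_k=\sqrt{2\log\log k}$, let $z_\gamma$ be the upper $\gamma$ quantile of the standard normal distribution, and, for a single decoy, let $\kappa=(1-\alpha)/(1+\alpha)$. For fixed $\alpha$ and $\gamma<1/2$, and guarantees that cover all large $k$, we prove the following.

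- A simultaneous bound cannot certify all cutoffs with $U_k\ge C\ell_k$ if $C<\sqrt{1+\kappa}$ (Theorem 1).
- Our "noisy stepup" procedure, FDP-NS, gives the guarantee whenever $U_k\ge\ell_k+c$, for any $c>z_\gamma\sqrt\kappa$ (Theorem 2).
- No procedure does so for $c<z_\gamma\sqrt\kappa$, even if it is randomized and may report any set of hypotheses (Theorem 3).

Thus an iterated logarithm is unavoidable, but simultaneous bounds do not attain its optimal constant. Notably, the plain stepup rule with threshold $\ell_k+c$ has a worst-case error probability tending to 1, and FDP-NS makes it valid purely by *adding* discoveries. Finally, Theorem 4 shows that the early stopping of the randomized single-decoy FDP-SD is inherited by all of its uniform improvements.

## 2 The model

Each of $m$ hypotheses has a score $W_i$ and a label $L_i$, which is $1$ for a target win and $-1$ for a decoy win. The hypotheses are sorted by decreasing score, and $N$ is the possibly random set of true nulls. Fix $B>0$ and let $q=1/(1+B)$.

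**Assumption 1.** Given the scores, $N$, and the labels of the false nulls, the true null labels are independent, and each is a decoy win with probability $q$.

The case $B=1$ is the model of [13]. Other values arise with multiple decoys once the uncounted hypotheses are dropped. For example, the max method with seven decoys has $B=1/7$ [5].

A *configuration* is a fixed value of the conditioning variables in Assumption 1. A *procedure* selects a list $\mathcal R$ of hypotheses using $m$, the scores, the labels and, possibly, independent randomization. Throughout we fix $\alpha\in(0,1)$ and $\gamma\in(0,1/2)$. A procedure is *valid* if $P(|\mathcal R\cap N|>\alpha|\mathcal R|)\le\gamma$ for every $m$ and every distribution satisfying Assumption 1.

Among the top $k$ scores, let $D_k$, $T_k$ and $V_k$ count the decoy wins, the target wins and the true null target wins. The FDP among those target wins is $Q_k=V_k/(T_k\vee1)$, with $Q_0=0$. Define

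$$
\kappa=\frac{1-\alpha}{\alpha+B},\qquad \sigma_k=\sqrt{\alpha Bk},\qquad u_k(d)=\frac{\alpha k-(\alpha+B)d}{\sigma_k},
$$

and

$$
U_k=u_k(D_k)=\frac{\alpha T_k-BD_k}{\sigma_k}.
$$

So $U_k>0$ exactly when the usual estimate $BD_k/T_k$ is below $\alpha$. By the central limit theorem, FDP-SD's bound corresponds to $U_k\ge z_\gamma\sqrt{1+\kappa}+o(1)$. FDP-SD, however, reaches $k$ only if all its earlier comparisons succeed. We are interested in guarantees that depend on $U_k$ alone.

**Definition.** A procedure *honors* a sequence $g_k$ if there is a $k_0$ such that, for every $m$ and every data set, $|\mathcal R|\ge T_k$ almost surely whenever $k_0\le k\le m$ and $U_k\ge g_k$.

## 3 Controlling the FDP by stepping up

### 3.1 The approach through simultaneous bounds

A *stepup rule with fixed bounds* reports the target wins in the top

$$K=\max\{k\le m: D_k\le\delta_k\text{ or }k=0\}$$

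scores. Here the $\delta_k$ are deterministic integers, possibly depending on $m$, with $\delta_0=-1$ and $\delta_{k+1}-\delta_k\in\{0,1\}$.

Every nondecreasing band $V_k\le\xi_{D_k+1}$, such as that of [11], yields such a rule: $\delta_k$ is the largest $d\in\{0,\dots,k-1\}$ with $\xi_{d+1}\le\alpha(k-d)$, or $-1$ if there is none.

**Theorem 1.** Let $0<C<\sqrt{1+\kappa}$.

(a) If a stepup rule with fixed bounds honors $C\ell_k$, then there are configurations, one for each $m$, under which $K\to\infty$ in probability and $P(Q_K>\alpha)\to1$.

(b) Fix $k_0$. Suppose the possibly randomized bounds $\bar Q_k$ satisfy $\bar Q_k\le\alpha$ whenever $k_0\le k\le m$ and $U_k\ge C\ell_k$. Then there are configurations under which $P(\exists k:Q_k>\bar Q_k)\to1$.

The proof is given in Section 6.2. Part (b) applies however the bounds are constructed, including by interpolation or closed testing.

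### 3.2 FDP-NS: stepping up with randomly relaxed bounds

Given $c>z_\gamma\sqrt\kappa$, choose $s$ with $z_\gamma\sqrt\kappa<s<c$ and a large integer $k_0$. FDP-NS proceeds as follows.

1. Divide the indices $k\ge k_0$ into blocks $[k_r,k_{r+1})$, $r\ge 0$, where $k_{r+1}=\lceil k_r(1+\ell_{k_r}^{-2})\rceil$. Let $r(k)$ be the block containing $k$.

2. Compute $b_k=\max\{d\in\mathbb Z:u_k(d)\ge\ell_k+c\}$. For large $k_0$ this sequence has increments in $\{0,1\}$.

3. For each block $r$, let $G=\ell_{k_r}+c-s$, $h=(\alpha+B)/\sigma_{k_r}$ and $x_j=G-jh$. Independently of everything else, draw an integer $S_r\ge0$ such that, for $j=0,1,\dots$,
$$
P(S_r\ge j)=\begin{cases}\exp\{(x_j^2-G^2)/2\}& x_j\ge0,\\ 0& x_j<0.\end{cases}\tag{1}
$$

4. Say that $k\in[k_0,m]$ *passes* if $D_k\le b_k+S_{r(k)}$. Report the target wins in the top $K$ scores, where $K$ is the last index that passes, or $0$ if none does.

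**Theorem 2.** If $k_0$ is sufficiently large, depending only on $\alpha,\gamma,B,c$ and $s$, then FDP-NS is valid and honors $\ell_k+c$.

The proof is given in Section 6.3. If every $S_r$ is replaced with $0$, the list can only shrink. Yet by Theorem 1(a), applied with $1<C<\sqrt{1+\kappa}$, the worst-case error probability then tends to 1.

The intuition is as follows. Against fixed bounds, the true nulls can be placed so that every passing index has an FDP above $\alpha$, and some index eventually passes. The shifts create additional passes at weaker levels of evidence, which for a given configuration means fewer true null target wins. The distribution (1) makes these harmless passes outnumber the erroneous ones, except at indices where the true nulls are so numerous that any pass is rare.

At $\alpha=0.05$, the factor $\sqrt{1+\kappa}$ separating Theorems 1 and 2 is about $1.38$ for $B=1$ and $2.43$ for $B=1/7$.

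## 4 Limitations

### 4.1 No procedure can do better

The following example is an ordinary mixture model with an informative ranking. As in the spectrum identification model of [13], its false nulls are always target wins.

**Theorem 3.** Let $c<z_\gamma\sqrt\kappa$. There is a distribution on infinite sequences of independent hypotheses that satisfies Assumption 1, in which false nulls are target wins and $P(i\in N)$ is nondecreasing in $i$, with the following properties.

(a) For every $\theta\in(0,1)$, $P(\exists k\in[m^\theta,m]:U_k\ge\ell_k+c)\to1$ as $m\to\infty$.

(b) There are constants $r_0$ and $\eta>0$ such that, for every $m$, every valid procedure applied to the first $m$ hypotheses has $P(|\mathcal R|<r_0)\ge\eta$.

In particular, no valid procedure honors $\ell_k+c$, even if the guarantee is required only for $k\ge m^\theta$.

The proof is given in Section 6.4. It also explains the two terms of the optimal threshold. The fluctuations of the observed labels can be selected on, and they cost $\ell_k$. The fluctuations of $V_k$ given the labels cannot be selected on, and they cost only $z_\gamma\sqrt\kappa$. A simultaneous bound pays the iterated logarithm on both.

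### 4.2 Uniform improvements of FDP-SD cannot recover

Let $B=1$, $\nu=\lceil\log_2(1/\gamma)\rceil$ and $i_0=\lceil(\nu-1)/\alpha\rceil$, and assume $m\ge i_0$. FDP-SD makes its first comparison at $i_0$.

**Theorem 4.** Suppose that, on every data set, a valid procedure's number of discoveries is stochastically at least that of the randomized FDP-SD of [13]. Then it almost surely makes at most $i_0-2$ discoveries on every data set with $2\le D_{i_0}\le\nu$. In particular, it honors no sequence $g_k=o(\sqrt k)$.

The proof is given in Section 6.5. In the example from the introduction, no such procedure can report more than 78 of the million target wins.

The obstruction disappears if we give up any fixed part $\varepsilon\in(0,\gamma)$ of the error probability. Run FDP-SD with $\gamma-\varepsilon$, run FDP-NS with $\varepsilon$ and $c>z_\varepsilon\sqrt\kappa$, and use the larger cutoff. This procedure is valid by [13, Theorem 1], Theorem 2 and the union bound. It honors $\ell_k+c$, so it retains the optimal leading constant.

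## 5 Discussion

Theorems 2 and 3 determine the evidence needed for a stepup guarantee, including the additive constant. The borderline case $c=z_\gamma\sqrt\kappa$ remains open. The $k_0$ required by our proof may be very large, so we do not claim a gain in power at typical sample sizes. Lemma 2 below holds for any nondecreasing bounds and any independent shifts, and could serve as a starting point for numerical calibration.

The closest earlier results are the bands of [5, 11, 12, 14], and the observation of Delattre and Roquain that the stepup form of the Romano–Wolf heuristic can fail for independent p-values [4]. Iterated logarithms are familiar in simultaneous bounds [10, 14], and Theorem 1 is a result of that type. Theorems 2 and 3 concern a single reported list, for which the answer turns out to be different.

There is no conflict with the theorem of Goeman et al. that FDP-controlling procedures can be embedded in closed testing [8]. When $U_k$ is large, FDP-NS guarantees a list at least as long as the one at $k$. It does not assert that $Q_k\le\alpha$.

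Several ingredients have precedents. Sharing one noisy threshold among many comparisons is the idea behind the sparse vector technique [15]. Randomized selection is used in selective inference [16], and conditional and unconditional error bounds are combined in [1]. Summing over geometric blocks is standard [10]. The coupling in Lemma 4 is a variant of one in [5], and posterior exceedance probabilities are used to construct procedures in [3].

## 6 Supplementary Material

### 6.1 Notation and a crossing lemma

Let $\bar\Phi$ denote the standard normal upper tail. For a fixed configuration, $n_k=V_k+D_k$ is deterministic, since it is $k$ minus the number of false null target wins in the top $k$ scores. Let

$$
u_k^*=\frac{(1+\kappa)\alpha k-n_k}{\kappa\sigma_k}.
$$

Direct substitution gives

$$
(n_k-d)-\alpha(k-d)=\kappa\sigma_k\,(u_k(d)-u_k^*).\tag{2}
$$

At $d=D_k$ the left side is $V_k-\alpha T_k$. Hence $Q_k>\alpha$ if and only if $U_k>u_k^*$.

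We will use the following form of the classical lower bound in the law of the iterated logarithm.

**Lemma 1.** Let $Y_k$ be the partial sums of independent, centered, uniformly bounded variables, with $\operatorname{Var}Y_k=vk+O(\sqrt k)$ and $v>0$. For $\theta\in(0,1)$ and $\varepsilon>0$,

$$
P\big(\exists k\in[m^\theta,m]:Y_k\ge(\ell_m-\varepsilon)\sqrt{vk}\big)\to1.
$$

*Proof.* Write $\ell=\ell_m$, $\beta=\lceil\ell^2\rceil$ and $t_j=\lceil m^\theta\rceil\beta^j$. The largest $J$ with $t_J\le m$ is of order $\log m/\log\ell$. The events

$$
A_j=\{Y_{t_j}-Y_{t_{j-1}}\ge(\ell-\varepsilon/2)\sqrt{vt_j}\},\qquad 1\le j\le J,
$$

are independent, and the increment in $A_j$ has variance $vt_j(1+O(\ell^{-2}))$. By the Berry–Esseen theorem, for large $m$,

$$
P(A_j)\ge\bar\Phi(\ell-\varepsilon/3)-O(m^{-\theta/2})\ge e^{\varepsilon\ell/4}/\log m.
$$

Thus $\sum_jP(A_j)\to\infty$, and some $A_j$ occurs with probability tending to 1.

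The event that $j$ is the last such index is independent of $Y_{t_{j-1}}$. By Chebyshev's inequality, $P(Y_{t_{j-1}}<-\frac\varepsilon2\sqrt{vt_j})=O(1/\beta)$ uniformly in $j$. Summing over the possible last indices completes the proof. ∎

### 6.2 Proof of Theorem 1

(a) Let $d_k=\lfloor(\alpha k-C\ell_k\sigma_k)/(\alpha+B)\rfloor$, which lies in $[0,k-1]$ for large $k$. Consider the data consisting of $d_k$ decoy wins, then $k-d_k$ target wins, and then only decoy wins. Here $U_k\ge C\ell_k$, so $K\ge k$ when $k$ is large. Therefore

$$d_k+K-k=D_K\le\delta_K\le\delta_k+K-k.$$

It follows that $\delta_k\ge d_k$ for all $k\le m$ beyond some fixed index.

Let $n_k=\lfloor\alpha k+(1-\alpha)\delta_k\rfloor+1$. Then $n_0=0$ and the increments of $n_k$ lie in $\{0,1\}$. Make hypothesis $k$ a true null if $n_k>n_{k-1}$, and a false null target win otherwise. Whenever $D_k\le\delta_k$,

$$
V_k-\alpha T_k=n_k-\alpha k-(1-\alpha)D_k>0.\tag{3}
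$$

It remains to show that, with probability tending to 1, $D_k\le\delta_k$ at an index that grows with $m$.

Give each true null the value $1$ if it is a target win and $-B$ otherwise. These values are i.i.d. with mean $0$ and variance $B$. Let $Y_n$ be the sum of the first $n$ of them. Then $D_k\le\delta_k$ if and only if $Y_{n_k}\ge n_k-(1+B)\delta_k$.

Since $\delta_k\ge d_k$, we have $n_k\ge(1+\kappa-o(1))\alpha k$ as $k\to\infty$, uniformly in $m$. Hence

$$
n_k-(1+B)\delta_k\le\alpha k-(\alpha+B)d_k+1\le\Big(\frac C{\sqrt{1+\kappa}}+o(1)\Big)\ell_k\sqrt{Bn_k}.\tag{4}
$$

By Lemma 1, with probability tending to 1 some $n\in[\sqrt{n_m},n_m]$ has $Y_n\ge(\ell_{n_m}-1)\sqrt{Bn}$. This $n$ equals $n_k$ for some $k\in[n,m]$. Because $\ell_k\le\ell_m=\ell_{n_m}+o(1)$ and $C<\sqrt{1+\kappa}$, (4) gives $D_k\le\delta_k$ for large $m$. So $K\ge\sqrt{n_m}$, and $Q_K>\alpha$ by (3).

(b) The increments of $d_k$ eventually lie in $\{0,1\}$, so we can choose fixed bounds with $\delta_k=d_k$ for all large $k$. With probability tending to 1, the preceding argument gives a $k\ge\sqrt{n_m}$ with $U_k\ge C\ell_k$ and $Q_k>\alpha$. At this index $\bar Q_k\le\alpha<Q_k$. ∎

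### 6.3 Proof of Theorem 2

Since $S_r\ge0$, every $k\in[k_0,m]$ with $U_k\ge\ell_k+c$ passes. So FDP-NS honors $\ell_k+c$. To prove validity, it suffices to fix $m$ and a configuration.

**Remark 1.** Let $w\ge0$ be summable weights on a set of integers, let $E$ be an initial segment of that set, and let $\varphi\ge0$ be nondecreasing. Then

$$\Big(\sum_Ew\varphi\Big)\Big(\sum w\Big)\le\Big(\sum_Ew\Big)\Big(\sum w\varphi\Big),$$

because $\varphi(d)\le\varphi(d')$ whenever $d\in E$ and $d'\notin E$. In words, reweighting by $\varphi$ cannot increase the share of $E$.

Let $k\in[k_0,m]$ lie in block $r$. Call $k$ *terminal* if $k=m$ or $k=k_{r+1}-1$, and define

$$
\rho_k(d)=\begin{cases}P(S_r\ge d-b_k)&k\text{ is terminal},\\ P(S_r=d-b_k)&\text{otherwise.}\end{cases}
$$

Let $f_k$ be the $\operatorname{Binomial}(n_k,q)$ mass function and put $w_k=f_k\rho_k$. With the convention $0/0=0$, define

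$$
e_k=\sum_{d:\,u_k(d)>u_k^*}w_k(d)\Big/\sum_dw_k(d).
$$

**Lemma 2.** $P(K=k,\ Q_k>\alpha)\le e_k\,P(K=k)$.

*Proof.* Suppose first that $k$ is not terminal. If $K=k$ and $D_k=d$, then $k$ passes and $k+1$ does not, so

$$d+1\ge D_{k+1}>b_{k+1}+S_r\ge b_k+S_r\ge d.$$

This forces $S_r=d-b_k$. Hence $\{K=k,D_k=d\}$ is the intersection of $\{D_k=d\}$, $\{S_r=d-b_k\}$ and the event $H(d)$ that

- $D_i-D_k>b_i-b_k$ for all $i\in(k,m]$ in block $r$, and
- $d+(D_i-D_k)>b_i+S_{r(i)}$ for all $i\le m$ in later blocks.

The event $H(d)$ depends only on the labels after $k$ and the shifts of later blocks, so the three events are independent. Moreover, $H(d)$ increases with $d$.

If $k$ is terminal, the same decomposition holds with $\{S_r\ge d-b_k\}$ as the second event, and the first condition in $H(d)$ is empty. In both cases,

$$
P(K=k,D_k=d)=P(D_k=d)\,\rho_k(d)\,P(H(d)).
$$

Let $a$ be the number of false null decoy wins in the top $k$ scores. Then $D_k-a\sim\operatorname{Binomial}(n_k-a,q)$. So on $\{0,\dots,n_k\}$ the ratio $P(D_k=d)/f_k(d)$ is proportional to $d(d-1)\cdots(d-a+1)$, which is nondecreasing.

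Thus $P(K=k,D_k=d)$ equals $w_k(d)$ times a nondecreasing function of $d$. By (2), the values of $d$ giving $Q_k>\alpha$ form the initial segment $\{d:u_k(d)>u_k^*\}$, and Remark 1 applies. ∎

Within block $r$, write $\ell=\ell_{k_r}$, $\Lambda=\ell^{1/3}$ and $h_k=(\alpha+B)/\sigma_k$, so that $u_k(d+1)=u_k(d)-h_k$. The asymptotic terms below refer to $k_r\to\infty$. They are uniform in $m$, the configuration, and the index $k$ in the block.

Since $k/k_r=1+O(\ell^{-2})$, we have $h_k=h(1+O(\ell^{-2}))$ and $\ell_k=\ell+o(1)$. Consequently,

$$
u_k(b_k+j)=s+x_j+o(1)\quad\text{uniformly over }j\ge0\text{ with }x_j\ge0.\tag{5}
$$

Call $k$ *good* if $u_k^*\ge\Lambda$, and *bad* otherwise. This classification is determined by the configuration.

**Lemma 3.** For good $k$, $e_k\le\bar\Phi(s/\sqrt\kappa)+o(1)$.

*Proof.* Fix $M>0$ and write $y_d=u_k(d)-u_k^*$. Consider any $d$ with $w_k(d)>0$ and $y_d\ge-M$. Put $u=u_k(d)$ and $\bar u=\min(u,2\ell)$, and note that $u\ge\Lambda-M\to\infty$.

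We first bound the ratio of consecutive binomial probabilities. By (2), $n_k-(1+B)d=\sigma_k(u+\kappa y_d)$, which exceeds $B$ for large $k_r$. Also $u_k(d+1)\ge0$, so $B(d+1)\le\alpha Bk/(\alpha+B)=\sigma_k/h_k$. Therefore

$$
\frac{f_k(d+1)}{f_k(d)}=1+\frac{n_k-(1+B)d-B}{B(d+1)}\ge1+h_k\big(\bar u+\kappa\min(y_d,M)-o(1)\big).\tag{6}
$$

Next we claim that

$$
\frac{\rho_k(d+1)}{\rho_k(d)}\ge1-h_k\big(\bar u-s+o(1)\big).\tag{7}
$$

If $d<b_k$, then $\rho_k(d)>0$ implies that $k$ is terminal. The ratio is then $1$, and (7) holds because $\bar u>s$.

Otherwise let $j=d-b_k\ge0$. Since $\rho_k(d)>0$, we have $x_j\ge0$. By (5), $x_j=u-s+o(1)\to\infty$ and $u=\bar u$. In particular, $x_{j+2}\ge0$. By (1),

$$
\frac{P(S_r\ge j+1)}{P(S_r\ge j)}=e^{-h(x_j-h/2)}\ge1-hx_j=1-h_k(u-s+o(1)),
$$

which is (7) for terminal $k$. For other $k$, the ratio of point probabilities has the additional factor

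$$
\frac{1-e^{-h(x_j-3h/2)}}{1-e^{-h(x_j-h/2)}}\ge\frac{x_j-3h/2}{x_j-h/2}=1-o(h),
$$

where we used the concavity of $1-e^{-t}$. This proves (7).

The coefficients of $h_k$ in (6) and (7) are $O(\ell)$, and $h_k\ell^2\to0$. Multiplying the two bounds cancels $\bar u$ and gives

$$
\log\frac{w_k(d+1)}{w_k(d)}\ge h_k\big(s+\kappa\min(y_d,M)-\varepsilon\big),\tag{8}
$$

where $\varepsilon=o(1)$ does not depend on $d$.

Let $\psi(y)=\int_0^y(s+\kappa\min(t,M))\,dt$. The integrand is nondecreasing, so

$$\psi(y_d)-\psi(y_{d+1})\le h_k\big(s+\kappa\min(y_d,M)\big).$$

Together with (8), this shows that $w_k(d)e^{\psi(y_d)-\varepsilon y_d}$ is nondecreasing on $\{d\in\mathbb Z:y_d\ge-M\}$. Steps starting from $w_k(d)=0$ are trivially nondecreasing. Discarding the remaining $d$ from the denominator of $e_k$ and applying Remark 1,

$$
e_k\le\frac{\sum_{d:\,y_d>0}e^{-\psi(y_d)+\varepsilon y_d}}{\sum_{d:\,y_d\ge-M}e^{-\psi(y_d)+\varepsilon y_d}}
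=\frac{\int_0^\infty e^{-\psi(y)}dy}{\int_{-M}^\infty e^{-\psi(y)}dy}+o(1).
$$

The last step uses Riemann sums of mesh $h_k$, whose tails are controlled by $\psi(y)\ge sy$ for $y\ge0$. As $M\to\infty$, dominated convergence shows that the ratio of integrals tends to

$$
\frac{\int_0^\infty e^{-sy-\kappa y^2/2}dy}{\int_{-\infty}^\infty e^{-sy-\kappa y^2/2}dy}=\bar\Phi(s/\sqrt\kappa).\qquad∎
$$

**Lemma 4.** For large $k_r$, the probability that some bad index in block $r$ passes is at most $e^{-(c-s)\ell/2}/\log k_r$.

*Proof.* List, in order, the hypotheses that are not false null target wins. Replace the labels of the false nulls in this list with fresh true null labels, and append infinitely many further such labels. Let $D'(n)$ count the decoy wins among the first $n$ entries. It is a sum of i.i.d. $\operatorname{Bernoulli}(q)$ variables that are independent of $S_r$, and $D_k\ge D'(n_k)$.

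Since $(\alpha+B)q=1/(1+\kappa)$, the random walk

$$Y_n=\frac n{1+\kappa}-(\alpha+B)D'(n)$$

is centered, with step variance $B/(1+\kappa)^2$.

If $k$ is bad, then $n_k\ge n_k':=\lceil(1+\kappa)\alpha k-\kappa\Lambda\sigma_k\rceil>0$. Hence

$$
\sigma_kU_k\le\alpha k-(\alpha+B)D'(n_k')\le\Lambda\sigma_k+Y_{n'_k}.
$$

Let $\bar n=\lceil(1+\kappa)\alpha k_{r+1}\rceil$ and $Z=\max_{0\le n\le\bar n}Y_n/\sigma_{k_r}$. Then $U_k\le\Lambda+Z$ for every bad $k$ in the block.

Freedman's inequality [7] states that a centered walk with steps bounded by $A$ and total variance $\tau^2$ has its maximum at least $x$ with probability at most $\exp\{-x^2/(2\tau^2+2Ax)\}$. Here $\tau^2=(1+o(1))\sigma_{k_r}^2/(1+\kappa)$. Fix $v$ with $1/(1+\kappa)<v<1$. For large $k_r$ we obtain

$$
P(Z\ge t)\le e^{-t^2/(2v)},\qquad0\le t\le G.
$$

Let $X=x_{S_r}\in[0,G]$, which is independent of $Z$. By (1), $P(X\le x)\le e^{(x^2-G^2)/2}$ for $x\ge0$. By (5) and $s>0$, a passing index has $U_k\ge X$ for large $k_r$. Splitting according to $\lfloor X\rfloor$, the probability in question is at most

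$$
P(X\le\Lambda+Z)\le e^{-G^2/2}\sum_{i=0}^{\lfloor G\rfloor}\exp\Big\{\frac{(i+1)^2}2-\frac{(i-\Lambda)_+^2}{2v}\Big\}\le e^{-G^2/2+O(\Lambda^2)},
$$

where the last step uses $v<1$. The lemma follows because $G^2/2\ge\log\log k_r+(c-s)\ell$ and $\Lambda^2=o(\ell)$. ∎

We can now finish the proof. The events $\{K=k\}$ are disjoint, so by Lemmas 2 and 3, as $k_0\to\infty$,

$$
P(Q_K>\alpha,\ K\text{ is good})\le\bar\Phi(s/\sqrt\kappa)+o(1).
$$

There are $O(\log j)$ blocks with $e^j\le k_r<e^{j+1}$, so by Lemma 4,

$$
P(K\text{ is bad})\le O(1)\sum_{j\ge\lfloor\log k_0\rfloor}\frac{\log j}j\exp\Big\{-\frac{c-s}2\sqrt{2\log j}\Big\}.
$$

This is the tail of a convergent series. Both bounds are uniform in $m$ and the configuration, and $\bar\Phi(s/\sqrt\kappa)<\gamma$. Hence $P(Q_K>\alpha)\le\gamma$ once $k_0$ is large enough. ∎

### 6.4 Proof of Theorem 3

Choose $z\in(0,z_\gamma)$ with $z\sqrt\kappa>c$, and set

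$$
t=\frac B{\alpha+B},\qquad a=\frac z2\sqrt{\frac{\alpha(1-\alpha)}t},\qquad p_i=\Big(\alpha-\frac a{\sqrt i}\Big)_+.
$$

Use deterministic decreasing scores. Independently for each $i$, let hypothesis $i$ be a true null decoy win, a true null target win, or a false null target win, with respective probabilities

$$
\frac{p_i}{B+p_i},\qquad\frac{Bp_i}{B+p_i},\qquad\frac{B(1-p_i)}{B+p_i}.
$$

Assumption 1 holds, and $P(i\in N)=(1+B)p_i/(B+p_i)$ is nondecreasing.

(a) The $i$th increment of $\alpha T_k-BD_k$ has mean $B(\alpha-p_i)/(B+p_i)\sim ta/\sqrt i$ and variance $\alpha B+O(i^{-1/2})$. Thus

$$EU_k\to\frac{2ta}{\sqrt{\alpha B}}=z\sqrt\kappa.$$

Apply Lemma 1 to the centered sums, with $v=\alpha B$ and $\varepsilon<z\sqrt\kappa-c$. Since $\ell_m\ge\ell_k$, this proves (a).

(b) Condition on the entire label sequence. The events $\{i\in N\}$ remain independent, with probability $p_i$ for a target win and $1$ for a decoy win.

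Let $i_1<i_2<\cdots$ be the positions of the target wins. By the strong law, $i_r/r\to1/t$ almost surely. Let $F_r$ count the true nulls among $i_1,\dots,i_r$. For almost every label sequence, $F_r$ has conditional variance $(1+o(1))\alpha(1-\alpha)r$ and conditional mean

$$
\sum_{j\le r}p_{i_j}=\alpha r-(1+o(1))\,2a\sqrt{tr}=\alpha r-(z+o(1))\sqrt{\alpha(1-\alpha)r}.
$$

By the central limit theorem, almost surely,

$$\pi_r:=P(F_r>\alpha r\mid L)\to\bar\Phi(z)>\gamma.$$

Choose $\gamma'\in(\gamma,\bar\Phi(z))$ and let $\eta=(1-\gamma/\gamma')/2$. Take $r_0$ such that the event $A=\{\pi_r\ge\gamma'\text{ for all }r\ge r_0\}$ has probability at least $1-\eta$.

Now condition also on the procedure's randomization, so that $\mathcal R$ is fixed, and let $r=|\mathcal R|$. Since $p_i$ is nondecreasing, the $j$th smallest conditional null probability in $\mathcal R$ is at least $p_{i_j}$. So $|\mathcal R\cap N|$ is stochastically at least $F_r$, and validity gives

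$$
\gamma\ge P(|\mathcal R\cap N|>\alpha|\mathcal R|)\ge\gamma'\,P(A,\ |\mathcal R|\ge r_0).
$$

Hence $P(|\mathcal R|\ge r_0)\le\gamma/\gamma'+\eta=1-\eta$, proving (b).

Finally, $U_k>0$ implies $T_k>tk$. By (a), a procedure that honors $\ell_k+c$ for $k\ge m^\theta$ has $|\mathcal R|>tm^\theta$ with probability tending to 1. By (b), it is not valid. ∎

### 6.5 Proof of Theorem 4

We have $i_0\ge\nu\ge2$, $\lfloor\alpha i_0\rfloor=\nu-1$ and $\lfloor\alpha(i_0-1)\rfloor=\nu-2$. The two binomial probabilities in the first step of the randomized FDP-SD [13, Algorithm 4] are therefore

$$
p_0=2^{-\nu}\le\gamma<p_1=(\nu+1)2^{-\nu}.
$$

That step compares $D_{i_0}$ with a bound that equals $0$ with probability $w=(p_1-\gamma)/(p_1-p_0)$ and $1$ otherwise. If $D_{i_0}$ does not exceed the bound, at least $i_0-1$ discoveries are made. Call this event $A$.

Fix a data set with $2\le D_{i_0}\le\nu$, and keep its scores. Choose $\nu$ of the top $i_0$ positions, including all the decoy wins among them. Make these positions, and all positions after $i_0$, true nulls. Make the other $i_0-\nu$ positions false null target wins. Under this configuration the given labels have positive probability, and

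$$P(A)=wp_0+(1-w)p_1=\gamma.$$

There are only $i_0-\nu$ false nulls, so any list of at least $i_0-1$ hypotheses has an FDP of at least $(\nu-1)/(i_0-1)>\alpha$. Validity thus gives $P(|\mathcal R|\ge i_0-1)\le\gamma=P(A)$.

On the other hand, by assumption $P(|\mathcal R|\ge i_0-1\mid L)\ge P(A\mid L)$ for every label sequence $L$. Equality must therefore hold for every sequence of positive probability. For the given sequence $P(A\mid L)=0$, which proves the first claim.

For the second claim, take two decoy wins followed by $m-2$ target wins. Then $U_m\sim\sqrt{\alpha m}$ and $T_m=m-2$, while $|\mathcal R|\le i_0-2$. ∎
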